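# Succinctness and Verification of Probabilistic Knowledge-Based Programs at Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic knowledge-based programs (PKBPs) are policies for factored POMDPs that branch on the current belief. Lang and Zanuttini showed that they are superpolynomially more succinct than reactive policies if NP ⊄ P/poly. We prove that, at polynomial horizons, this separation holds *if and only if* PP ⊄ P/poly. Under this weaker assumption it also survives approximation. On an explicit family of POMDPs, one fixed PKBP with a single probability test always reaches the goal, while polynomial-size reactive policies reach it with probability at most $2^{-n}$ for infinitely many $n$. We also show that execution is PP-complete. For unary horizons and state-based rewards, verification is $\mathrm{PP}^{\mathrm{PP}}$-complete, where the previous bound was PSPACE, and synthesis under a unary size bound is $\mathrm{NP}^{\mathrm{PP}^{\mathrm{PP}}}$-complete. For rewards given by arithmetic expressions in the belief, verification at unary horizons remains equivalent to $\mathrm{PP}^{\mathrm{PP}}$ under randomized Turing reductions.

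## 1 Introduction

A policy for a partially observable Markov decision process (POMDP) must answer exponentially many histories, so the language in which it is written matters. *Reactive* representations, such as policy trees and finite-state controllers, deliver each action in polynomial time. *Probabilistic knowledge-based programs* (PKBPs) give up this guarantee: the agent tests conditions on its own belief, and performs the necessary inference while it acts.

PKBPs were introduced by Lang and Zanuttini [2015] as a probabilistic version of the knowledge-based programs of Fagin *et al.* [1995]. Their succinctness theorem (Proposition 5.1 there) states that, if NP ⊄ P/poly, some polynomial-size while-free PKBPs have no polynomial-size reactive equivalent. They also give upper bounds of $\mathrm{P}^{\mathrm{PP}}$ for execution and PSPACE for verification.

Their theorem does not tell whether the assumption is necessary, nor whether a small reactive policy can be *almost* as good as a PKBP. Moreover, its witness only tests whether probabilities are nonzero, so it does not show what numerical tests contribute. We settle these three points for horizons of polynomial length, and we lower both complexity bounds.

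- **Succinctness.** The separation holds exactly when PP ⊄ P/poly. In that case, there are explicit POMDPs $\Pi_n$ on which a constant-size PKBP has value 1, as does its while-free unrolling, whereas every polynomial-size reactive family has value at most $2^{-n}$ infinitely often. Unless the polynomial hierarchy collapses, the same gap holds against polynomial-size programs that only test for nonzero probability.
- **Execution.** Deciding whether a given action is the next one is PP-complete.
- **Verification.** With a unary horizon, the problem is $\mathrm{PP}^{\mathrm{PP}}$-complete for state-based rewards. For arbitrary reward expressions it is $\mathrm{PP}^{\mathrm{PP}}$-hard and in $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$.
- **Synthesis.** For state-based rewards, with horizon and size bound in unary, deciding whether some PKBP of bounded size achieves a given value is $\mathrm{NP}^{\mathrm{PP}^{\mathrm{PP}}}$-complete.

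The idea behind the succinctness and synthesis results is to let the POMDP play the verifier of an interactive proof. Bayesian inference is strong enough to play the prover, and a policy unable to count is caught.

Sections 2 and 3 cover background and earlier work. Section 4 relates PKBPs to counting. Succinctness is treated in Section 5, execution in Section 6, and verification and synthesis in Section 7. Section 8 concludes.

## 2 Preliminaries

**Factored POMDPs** We use the model of Lang and Zanuttini [2015]. A POMDP $\Pi$ has Boolean state variables and explicit sets $A$ of actions and $\Omega$ of observations. Its initial belief $\mathbf b^0$ is given by a Bayesian network (BN). The transition probabilities $T(s,a,s')$ and observation probabilities $O(s,a,s',o)$ are given by two-slice temporal BNs (2TBNs), in which acyclic dependencies among next-step variables are allowed. Table entries are rationals written in binary.

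For a history $h=(a^0,o^0,\dots,a^{t-1},o^{t-1})$ of length $|h|=t$, let $p(h)$ be the probability of its observations when its actions are performed. If $p(h)>0$, then $h$ is *feasible*, and $\mathbf b_h$ denotes the conditional distribution of the current state.

**Programs** An *expression* is a tree built with $+$ and $\times$ from rationals and atoms $P(\varphi)$, where $\varphi$ is a propositional formula. In a belief $\mathbf b$, the atom evaluates to the probability $\mathbf b(\varphi)$. A *comparison* relates an expression to a rational by $<,\le,>$ or $\ge$, and a *condition* $\Phi$ is a Boolean combination of comparisons. PKBPs are generated by

$$\pi::=\lambda\mid a\mid[\pi;\pi]\mid[\textbf{if }\Phi\textbf{ then }\pi\textbf{ else }\pi]\mid[\textbf{while }\Phi\textbf{ do }\pi],$$

where $\lambda$ is the empty program and conditions are evaluated in the current belief. A program that cycles through tests without acting is considered to have stopped.

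A *run* of a policy is a feasible history in which each action is the one prescribed after the preceding prefix. The reward $R$ is an expression, and is *state-based* if it has the form $\sum_i c_iP(\varphi_i)$. The value of $\pi$ at horizon $H$ is

$$\mathrm{val}_H(\pi)=\sum_{h\text{ a run of }\pi,\ |h|\le H}p(h)\,R(\mathbf b_h).\tag{1}$$

Two policies are *equivalent* at horizon $H$ if they have the same runs of length at most $H$.

**Definition 1.** *A representation language for policies is* reactive *if some algorithm, given $\Pi$, a representation $\pi$ and a run $h$, finds the next action (or stops) in time polynomial in $|\Pi|+|\pi|+|h|$. A* circuit policy *for horizon $H$ is a Boolean circuit mapping padded histories of length less than $H$ to an action or to "stop".*

At horizon $H$, a reactive policy has an equivalent circuit policy of size polynomial in $|\Pi|+|\pi|+H$. The original definition does not let the time per step depend on $|h|$. Our results hold under either definition, since circuit policies are also reactive in that stricter sense.

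**Counting Classes** GapP is the class of differences of two #P functions. We use the following known facts.

* **(C1)** GapP contains the polynomial-time integer functions and is closed under sums over all strings of polynomial length. Its functions are computable in polynomial time with a PP oracle. A language is in PP iff it equals $\{x:f(x)>0\}$ for some $f\in\mathrm{GapP}$. All this holds relative to any oracle [Fenner *et al.*, 1994].
* **(C2)** PP is closed under polynomial-time truth-table (that is, nonadaptive) reductions [Fortnow and Reingold, 1996].
* **(C3)** For a circuit $C(v,w,y)$, call $(v,w)$ *good* if $\Pr_y[C(v,w,y)=1]>1/2$. Deciding whether some $v$ makes $(v,w)$ good for more than half of the $w$ is $\mathrm{NP}^{\mathrm{PP}^{\mathrm{PP}}}$-complete. Without $v$ the problem is $\mathrm{PP}^{\mathrm{PP}}$-complete, and without $v,w$ it is PP-complete [Wagner, 1986; Torán, 1991].
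* **(C4)** The permanent of 0/1 matrices is #P-hard under polynomial-time Turing reductions [Valiant, 1979].

An arithmetic formula constructible in polynomial time, with GapP functions at its leaves, also defines a GapP function. Indeed, a machine with signed paths can choose one child at each sum, and run both children and multiply the signs at each product.

## 3 Related Work

Knowledge-based programs without probabilities were studied as plans by Lang and Zanuttini [2012; 2013] and by Zanuttini *et al.* [2020]. Programs that branch on degrees of belief also appear in the situation calculus [Belle and Levesque, 2015], where Liu and Lakemeyer [2022] study the decidability of verification, and in probabilistic programming [Gürtler and Kaminski, 2025]. We know of no earlier improvement of the bounds of Lang and Zanuttini [2015] for PKBPs.

Conditional lower bounds on the size of optimal policies go back to Papadimitriou and Tsitsiklis [1987]. Liberatore [2004] treats succinct MDPs, and Golowich *et al.* [2022, Appendix C] treat near-optimal POMDP policies. Those results do not provide a small PKBP for the hard instances, which a separation requires.

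Littman *et al.* [1998] established the role of PP and $\mathrm{NP}^{\mathrm{PP}}$ in evaluating and finding small standard plans, and we borrow from this literature the evaluation of circuits inside factored transitions. One level higher, the same-decision probability of a threshold decision in a BN is $\mathrm{PP}^{\mathrm{PP}}$-complete [Choi *et al.*, 2012]. The hardness half of Proposition 7.1 is essentially that result in the language of programs. Choi *et al.* [2017] study the associated feature selection problem. There the decision rule is fixed, whereas in synthesis the program may choose any rule.

Our main construction uses the sum-check protocol of Lund *et al.* [1992], whose prover is well known to need only counting power, and the random self-reducibility of the permanent [Lipton, 1991]. For nonlinear rewards we need the sign of an exponentially long sum of rationals. This question was raised by de Campos *et al.* [2017], and randomized sign reconstruction with a PP oracle appears in [Meiburg, 2026, Lemma 6 and Sections I, K]. We claim no novelty for the bound in Lemma 7.3, and include a short proof to keep the paper self-contained.

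## 4 Probabilistic Knowledge-Based Programs and Counting

We first show that counting suffices to evaluate tests. We then show that one test suffices to count.

**From Tests to Counting** Let $D$ be the product of the denominators of all table entries of $\Pi$. The functions below take $\Pi$ as an implicit argument.

**Lemma 4.1.** *There are a #P function $\mu$ and GapP functions $\mathrm{num},\mathrm{den}$ such that $\mu(h,\top)=D^{|h|+1}p(h)$ for every history $h$ and, if $h$ is feasible,*

1. *$\mu(h,\varphi)=D^{|h|+1}p(h)\,\mathbf b_h(\varphi)$ for every formula $\varphi$;*
2. *every expression $E$ has value $\mathrm{num}(h,E)/\mathrm{den}(h,E)$ in $\mathbf b_h$, with $\mathrm{den}(h,E)>0$.*

*Hence one PP query decides feasibility, and one PP query decides a comparison after a feasible history.*

*Proof.* With $t=|h|$, put

$$\mu(h,\varphi)=\sum_{s^0,\dots,s^t:\ s^t\models\varphi}\big(D\,\mathbf b^0(s^0)\big)\prod_{j<t}\big(D\,T(s^j,a^j,s^{j+1})\,O(s^j,a^j,s^{j+1},o^j)\big).$$

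Each parenthesis is $D$ times a product of entries from distinct tables, so it is a nonnegative integer computable in polynomial time. Thus $\mu\in\#\mathrm P$, and the identities for $\mu$ are the chain rule.

Assign the pair $(\mu(h,\varphi),\mu(h,\top))$ to $P(\varphi)$, and assign to a constant its numerator and positive denominator. From pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, form $(\alpha\alpha',\beta\beta')$ for a product and $(\alpha\beta'+\alpha'\beta,\beta\beta')$ for a sum. Each denominator is a product of at most $|E|$ leaves, so the numerator is a formula of size $O(|E|^2)$. Both are therefore in GapP. After clearing positive denominators, a comparison takes the form $f>0$ or $f+1>0$ with $f\in\mathrm{GapP}$, and (C1) applies. □

Once the truth values of the comparisons are known, the control flow of a PKBP can be followed to its next action in polynomial time: meeting the same occurrence of a test twice without acting means that the program has stopped. So the next action after a run is computable in polynomial time with a PP oracle.

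**From Counting to Tests** We describe our POMDPs as games against nature [Papadimitriou, 1985].

**Definition 2.** *A* game *consists of a length $H$, a set $I\subseteq\{1,\dots,H\}$ and a circuit $W$ on $H$ bits. Bits $w_1,\dots,w_H$ are written in order. For $i\notin I$, the bit $w_i$ is a fresh fair coin. For $i\in I$, it is $\sigma(w_{<i})$, where $\sigma$ is the agent's* strategy. *We write $\mathrm{win}(\sigma)=\Pr[W(w)=1]$.*

*A* majority strategy *is given by circuits $C_i$, $i\in I$, and plays 1 at position $i$ iff $\Pr_y[C_i(w_{<i},y)=1]>1/2$.*

By the definition of PP, a strategy whose moves are decided by a fixed PP language is a majority strategy, with circuits constructible in polynomial time.

Call a POMDP *plain* if it has two actions $a_0,a_1$, two observations, deterministic $T$ and $O$, and a reward consisting of a single atom. All our lower bounds use the program

$$\pi^\star=\big[\textbf{while }\top\textbf{ do }[\textbf{if }P(z)>1/2\textbf{ then }a_1\textbf{ else }a_0]\big].$$

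Its *unrolling* $\pi^\star_H$ is the sequence of $H$ copies of the loop body. It is while-free and equivalent to $\pi^\star$ at horizon $H$.

**Lemma 4.2.** *From a game and a majority strategy $\sigma$, one can build in polynomial time a plain POMDP, in which the total reward of a run of length at most $H$ is 0 or 1, such that:*

1. *After any feasible history with observations $w_{<i}$, where $i\in I$, the test $P(z)>1/2$ holds iff $\sigma(w_{<i})=1$. Moreover, $\mathrm{val}_H(\pi^\star)=\mathrm{win}(\sigma)$.*
2. *Every policy $\rho$ induces a strategy $\sigma_\rho$ with $\mathrm{win}(\sigma_\rho)\ge\mathrm{val}_H(\rho)$. Each move of $\sigma_\rho$ is computable in polynomial time with at most $H$ calls to $\rho$.*

*Proof.* Pad the inputs $y$ of the $C_i$ to a common length. The basic state variables are a clock $d_0,\dots,d_H$, a transcript $w_1,\dots,w_H$, coins $u_1,\dots,u_H$, and the bits of $y$. Initially $d_0$ is the only true clock variable, the transcript is zero, and all bits of $u$ and $y$ are independent and uniform.

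Action $a_b$ shifts the clock by one place and preserves $u$ and $y$. It preserves $w_i$ unless $d_{i-1}$ is true. In that case it sets $w_i$ to $b$ if $i\in I$, and to $u_i$ otherwise.

We add a state variable for each gate of fan-in-two circuits computing

$$z=\bigvee_{i\in I}\big(d_{i-1}\wedge C_i(w_{<i},y)\big),\qquad z_{\rm obs}=\bigvee_{i=1}^H(d_i\wedge w_i),\qquad z_{\rm win}=d_H\wedge W(w).$$

In the initial BN, and in the second slice of each transition 2TBN, a gate variable is the appropriate deterministic function of its inputs in the same slice. Every variable has at most three parents, so the tables have constant size. The observation is the new value of $z_{\rm obs}$, and the reward is $P(z_{\rm win})$.

After $t\le H$ actions, only $d_t$ is true in the clock, and the observations have been $w_1,\dots,w_t$. They depend only on the actions and on $u_1,\dots,u_t$. Given any feasible history, $y$ and the later coins are therefore still independent and uniform. For $t+1\in I$ this gives $P(z)=\Pr_y[C_{t+1}(w_{\le t},y)=1]$. The reward is 0 before time $H$ and $W(w)$ at time $H$. Item 1 follows.

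For item 2, define $\sigma_\rho(w_{<i})$ by replaying $\rho$ with observations $w_{<i}$ and returning the index of its next action, or 0 if it has stopped. On the same coins, the game and the POMDP produce the same transcript for as long as $\rho$ acts. If $\rho$ stops before time $H$, it earns nothing. □

**Checking a Count** The next lemma is the protocol of Lund *et al.* [1992], carried out over the integers so that every move of the prover is one threshold test.

**Lemma 4.3.** *Let $F(v,x_1,\dots,x_n)$ be a formula over $+,-,\times$ with $\ell$ leaves, each a variable or the constant 1, and let $\kappa\ge1$. Suppose that $v$ is a tuple of integers in $[0,2^\kappa)$ written at earlier positions of a game. Put $S(v)=\sum_{x\in\{0,1\}^n}F(v,x)$.*

*In time polynomial in $|F|+n+\kappa$, one can build a block of positions and a circuit deciding whether the agent* passes *it. The block starts with moves of the agent which determine an integer, its* claim, *and:*

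1. *a majority strategy, constructible in polynomial time, always claims $S(v)$ and passes;*
2. *after claiming any other value, every strategy passes with probability at most $n\ell/2^\kappa$.*

*Proof.* Let $B=n+\kappa\ell+1$. The block has $n$ stages. In stage $i$, the agent writes a polynomial $g_i\in\mathbb Z[\xi]$ of degree at most $\ell$. Each coefficient $c\in[-2^B,2^B)$ is written as the $(B+1)$-bit numeral of $c+2^B$, most significant bit first. Then $\kappa$ coins determine an integer $r_i\in[0,2^\kappa)$. The claim is $g_1(0)+g_1(1)$, and the agent passes iff

$$g_{i+1}(0)+g_{i+1}(1)=g_i(r_i)\quad(1\le i<n),\qquad g_n(r_n)=F(v,r_1,\dots,r_n).\tag{2}$$

Define

$$f_i(\xi)=\sum_{x_{i+1},\dots,x_n\in\{0,1\}}F(v,r_1,\dots,r_{i-1},\xi,x_{i+1},\dots,x_n).$$

These polynomials have degree at most $\ell$, satisfy (2), and yield the claim $S(v)$. To bound their coefficients, let the norm of a polynomial in $\xi$ be the sum of the absolute values of its coefficients. A subformula with $j$ leaves has norm at most $2^{\kappa j}$ after substitution, by induction, using $\alpha+\beta\le\alpha\beta$ for $\alpha,\beta\ge2$. So $f_i$ has norm at most $2^{n+\kappa\ell}<2^B$, and it can be written in the block. All numbers in (2) have polynomial length.

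Each coefficient $c$ of $f_i$ is an exponential sum of polynomial-time computable integers, hence a GapP function of $F$, the indices and the transcript. Suppose that its bits above position $j$ have been written and contribute $e$ to the numeral. Bit $j$ should be 1 iff $c+2^B\ge e+2^j$. This is a PP predicate by (C1), which proves item 1.

If the claim is false, then $g_1\ne f_1$. Suppose that the agent passes, and take the largest $i$ with $g_i\ne f_i$. By (2), $g_i(r_i)=f_i(r_i)$. For each fixed $i$, both polynomials are determined before $r_i$ is drawn, so the probability that they differ and yet agree at $r_i$ is at most $\ell/2^\kappa$. A union bound proves item 2. □

## 5 Succinctness

Our main result is an unconditional reduction, valid for each size separately. It turns any policy with even a tiny chance of success into a circuit for the permanent.

**Proposition 5.1.** *There are a polynomial $q$, plain POMDPs $\Pi_n$ constructible in time polynomial in $n$, and horizons $H_n\le q(n)$, such that for every $n\ge1$:*

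1. *$\pi^\star$ and its unrolling have value 1 on $\Pi_n$ at horizon $H_n$, which is optimal;*
2. *if a circuit policy of size $s$ has value greater than $2^{-n}$, then the permanent of $n\times n$ 0/1 matrices has a circuit of size at most $q(n)\,s$.*

*Item 2 remains true if both circuits may use gates for the same oracle.*

*Proof.* **The game.** Ryser's formula [1963] states that $\mathrm{perm}(M)=\sum_{x\in\{0,1\}^n}F(M,x)$, where

$$F(M,x)=\prod_{j=1}^n(x_j+x_j-1)\ \prod_{i=1}^n\sum_{j=1}^nM_{ij}x_j.$$

This formula has $\ell=2n^2+3n$ leaves. Put

$$\kappa=\lceil\log_2(8(n+1)^4)\rceil,\qquad\delta=\frac1{16(n+1)},\qquad m=\frac n\delta,$$

and note that $n\ell/2^\kappa\le1/2$. The game has $m$ rounds. In each round, $n^2\kappa$ coins determine a matrix $M$ with entries in $[0,2^\kappa)$, and the block of Lemma 4.3 for $F$ follows. The agent wins iff it passes every block.

By Lemma 4.3, a majority strategy wins with probability 1. Let $H_n$ be the length of the game, and let $\Pi_n$ be the POMDP given by Lemma 4.2 for this strategy. Item 1 follows.

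**Finding a reliable round.** Let $\rho$ be a circuit policy of size $s$ and value greater than $2^{-n}$, so that $\mathrm{win}(\sigma_\rho)>2^{-n}$. Suppose that, after every transcript of fewer than $m$ complete rounds that can occur under $\sigma_\rho$, the next round were passed with conditional probability at most $1-\delta$. We would get

$$\mathrm{win}(\sigma_\rho)\le(1-\delta)^m\le e^{-n}<2^{-n},$$

a contradiction. Fix, then, a transcript after which the next round is passed with probability greater than $1-\delta$.

The claim made in that round is a function $\gamma(M)$ of its matrix. We obtain a circuit for $\gamma$ of size $s\cdot n^{O(1)}$ by hard-wiring the transcript and calling $\sigma_\rho$ once for each bit of $g_1$. Let $\varepsilon$ be the fraction of matrices with $\gamma(M)\ne\mathrm{perm}(M)$. By Lemma 4.3 the round is failed with probability at least $\varepsilon/2$. Hence $\varepsilon<2\delta=1/(8(n+1))$.

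**From most matrices to all matrices.** We use an integer form of Lipton's self-reduction. Fix a 0/1 matrix $Y$. The polynomial $\mathrm{perm}(M+\xi Y)$ has degree at most $n$ in $\xi$, and its coefficient of $\xi^n$ is $\mathrm{perm}(Y)$. Its $n$th finite difference gives

$$n!\,\mathrm{perm}(Y)=\sum_{j=0}^n(-1)^{n-j}\binom nj\mathrm{perm}(M+jY).\tag{3}$$

Draw $M$ uniformly and fix $j\le n$. Some entry of $M+jY$ leaves $[0,2^\kappa)$ with probability at most $n^3/2^\kappa$. Since translation is injective, the probability that $M+jY$ stays in range and $\gamma$ errs on it is at most $\varepsilon$. So evaluating (3) with $\gamma$ on the right yields $\mathrm{perm}(Y)$, except with probability at most

$$(n+1)\left(\frac{n^3}{2^\kappa}+\varepsilon\right)<\frac18+\frac18=\frac14.$$

Take the bitwise majority of $8n^2+1$ independent trials. By Hoeffding's inequality, it errs with probability at most $e^{-n^2}<2^{-n^2}$. There are $2^{n^2}$ matrices $Y$, so one choice of the random matrices works for all of them, as in [Adleman, 1978]. Hard-wiring this choice gives a circuit of size $s\cdot n^{O(1)}$.

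We used $\rho$ only as a subcircuit, so oracle gates make no difference. □

Randomized circuit policies are covered too, since their random bits can be fixed without lowering the value. The proposition also transfers stronger lower bounds: any circuit lower bound for the permanent holds, up to the factor $q(n)$, for policies of value above $2^{-n}$.

We can now identify the exact assumption behind succinctness. A *polynomial family* is a sequence of POMDPs, PKBPs and horizons in which the sizes and the horizons are polynomially bounded in the index.

**Proposition 5.2.** *The following are equivalent.*

* *(a) PP ⊄ P/poly.*
* *(b) In every reactive language, every polynomial-size family of policies for $(\Pi_n)$ has value at most $2^{-n}$ at horizon $H_n$ for infinitely many $n$.*
* *(c) Some polynomial family of while-free PKBPs has no equivalent polynomial-size family in any reactive language.*
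* *(d) Some polynomial family of PKBPs has no equivalent polynomial-size family in any reactive language.*

*Proof.* If (b) fails, polynomial-size circuit policies have value above $2^{-n}$ for all large $n$. By Proposition 5.1 the permanent has polynomial-size circuits, and (C4) gives PP ⊆ P/poly. So (a) implies (b).

The unrollings $\pi^\star_{H_n}$ have value 1, so (b) implies (c). Clearly (c) implies (d).

Finally, by Lemma 4.1 and the remark after it, the next action is computable from $(\Pi,\pi,h)$ in polynomial time with a PP oracle. If PP ⊆ P/poly, this function has polynomial-size circuits. Hard-wiring $\Pi$ and $\pi$ gives an equivalent circuit policy of size polynomial in $|\Pi|+|\pi|+H$. So (d) implies (a). □

Since NP ⊆ PP, the succinctness theorem of Lang and Zanuttini [2015] follows. A while-free program performs at most $|\pi|$ actions, so for such programs the bound on the horizon is no restriction, and the assumption cannot be weakened further.

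The same POMDPs show that numerical tests matter. Call a PKBP *qualitative* if all its comparisons have the form $P(\varphi)>0$. Such programs can express the tests of standard knowledge-based programs, because knowing $\varphi$ amounts to $\neg(P(\neg\varphi)>0)$.

**Proposition 5.3.** *Unless the polynomial hierarchy collapses, every polynomial-size family of qualitative PKBPs for $(\Pi_n)$ has value at most $2^{-n}$ at horizon $H_n$ for infinitely many $n$.*

*Proof.* A qualitative comparison asks whether $\mu(h,\varphi)>0$, which is an NP question. Such a family therefore has equivalent polynomial-size circuit policies with SAT gates. If its value exceeds $2^{-n}$ for all large $n$, Proposition 5.1 and (C4) give $\mathrm P^{\mathrm{PP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. Since $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}$ [Toda, 1991], we get $\mathrm{NP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The theorem of Karp and Lipton [1980], relative to SAT, then gives $\mathrm{PH}=\Sigma_3^p$. □

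## 6 Execution with Compact Representations

The $\mathrm P^{\mathrm{PP}}$ bound for execution uses adaptive queries, both to compute probabilities and to follow the program. Neither use is necessary.

**Proposition 6.1.** *Given $\Pi$, a PKBP $\pi$, a history $h$ and an action $a$, it is PP-complete to decide whether $h$ is a run of $\pi$ after which $\pi$ prescribes $a$. Hardness holds for $\pi=\pi^\star$ and empty $h$.*

*Proof.* For each prefix of $h$, ask whether it is feasible, and ask for the truth value after it of every comparison occurring in $\pi$. By Lemma 4.1 these are polynomially many PP queries, all of which can be written down in advance. Reject if a prefix is infeasible. Otherwise the answers let us replay $\pi$ along $h$ in polynomial time. Membership follows from (C2).

For hardness, take a circuit $C(y)$ and apply Lemma 4.2 with $H=1$, $I=\{1\}$ and $C_1=C$. The first action of $\pi^\star$ is $a_1$ iff $\Pr_y[C(y)=1]>1/2$, and (C3) applies. □

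Taking $h$ empty and $\mathbf b^0$ to be the current belief gives the decision form of the problem in [Lang and Zanuttini, 2015, Proposition 6.1].

## 7 Verification

The *verification problem* asks whether $\mathrm{val}_H(\pi)\ge\theta$, given $\Pi$, a PKBP $\pi$, a horizon $H$ in unary and a rational $\theta$.

**Proposition 7.1.** *For state-based rewards, verification is $\mathrm{PP}^{\mathrm{PP}}$-complete. Hardness holds for plain POMDPs and the fixed program $\pi^\star$, or its unrolling.*

*Proof.* Let $R=\sum_ic_iP(\varphi_i)$, and let $c$ be the product of the denominators of $\theta$ and of the $c_i$. For $|h|\le H$, define

$$f(h)=c\,D^{H-|h|}\sum_ic_i\,\mu(h,\varphi_i)$$

if $h$ is a run of $\pi$, and $f(h)=0$ otherwise. This integer is computable in polynomial time with a PP oracle, by Lemma 4.1 and Proposition 6.1. By (1), $\sum_hf(h)=cD^{H+1}\mathrm{val}_H(\pi)$. The answer is therefore positive iff

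$$\sum_hf(h)-cD^{H+1}\theta+1>0.$$

The left side is in $\mathrm{GapP}^{\mathrm{PP}}$, so (C1) gives membership.

For hardness, take a circuit $C(w,y)$ with $|w|=m\ge1$. Consider the game with $m$ coins $w$ followed by one move, which the agent wins iff that move is 1. Apply Lemma 4.2 to the majority strategy given by $C$. The value of $\pi^\star$ is the fraction of good $w$. This is a multiple of $2^{-m}$, so it exceeds $1/2$ iff it is at least $\theta=1/2+2^{-m}$. We conclude by (C3). □

For a circuit policy, consistency of $h$ with the policy can be checked in polynomial time, and infeasible histories contribute 0. The same sum is then in GapP, and verification is in PP. Thus the price of PKBPs is one further level of counting.

**General Rewards** Information-gathering goals lead to nonlinear rewards. The terms of (1) then need not have a short common denominator.

**Example 7.2.** *Let $w$ and $y$ be independent and uniform in $\{1,\dots,2^m\}$. The agent senses the bits of $w$, and then senses whether $y\le w$. It is rewarded only at the end, with $P(y=1)^2$. The value is*

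$$\sum_{w=1}^{2^m}\frac1{2^m}\cdot\frac w{2^m}\cdot\frac1{w^2}=4^{-m}\sum_{w=1}^{2^m}\frac1w.$$

*Every odd prime in $(2^{m-1},2^m]$ divides its reduced denominator, whose length is therefore exponential in $m$.*

So the exact value does not always fit in the polynomial-size accumulator used in [Lang and Zanuttini, 2015, footnote 11]. We compare it with $\theta$ without writing it down, which also confirms their PSPACE bound for these rewards. See Section 3 for the origin of the next lemma.

**Lemma 7.3.** *Let the integers $\alpha_u$ and $\beta_u>0$, for $u\in\{0,1\}^m$, be computable from an input $x$ and from $u$ in polynomial time with an oracle $L$, where $m$ is polynomial in $|x|$. The sign of $S=\sum_u\alpha_u/\beta_u$ is computable in bounded-error randomized polynomial time with a $\mathrm{PP}^L$ oracle.*

*Proof.* Take a polynomial bound $b$ with $|\alpha_u|,\beta_u\le2^b$. Put $N=2^m$, $K=bN+m$ and $\Lambda=2^{b+1}N$. If $S\ne0$, then $|S|\ge2^{-bN}$, so $|2^KS|\ge N$. Define

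$$Z_k=\sum_u\lfloor2^k\alpha_u/\beta_u\rfloor,\qquad\text{so that}\qquad Z_k\le2^kS<Z_k+N,\qquad0\le Z_{k+1}-2Z_k\le N.$$

Call $k$ *undecided* if $-N<Z_k\le0$, and *decided* otherwise. If $k$ is decided, $S$ has the sign of $Z_k$. If $K$ is undecided, then $S=0$. Moreover $|Z_0|\le\Lambda$, and $|Z_{k+1}|\le2N\le\Lambda$ whenever $k$ is undecided.

Suppose we have a subroutine which, given $k\le K$ in binary, returns $Z_k$ if $|Z_k|\le\Lambda$ and "large" otherwise. If 0 is decided or $K$ is undecided, we are done. Otherwise we bisect, keeping an undecided left endpoint and a decided right endpoint. After $O(\log K)$ calls the endpoints are $k$ and $k+1$, and the subroutine returns $Z_{k+1}$, which has the sign of $S$.

To implement the subroutine, fix a prime $Q>2\Lambda$. We have

$$\lfloor2^k\alpha_u/\beta_u\rfloor\equiv\big\lfloor(2^k\alpha_u\bmod Q\beta_u)/\beta_u\big\rfloor\pmod Q.$$

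The right side is computable in polynomial time with oracle $L$, by repeated squaring. By (C1), a $\mathrm{PP}^L$ oracle lets us sum it over $u$ and obtain $Z_k\bmod Q$. Return the integer $j\in[-\Lambda,\Lambda]$ congruent to $Z_k$ if there is one, and "large" otherwise.

All calls are correct unless $Q$ divides a nonzero integer $Z_k-j$ with $k\le K$ and $|j|\le\Lambda$. There are at most $(K+1)(2\Lambda+1)$ such integers, each of absolute value at most $2^{K+1}\Lambda$. Hence the number of bad primes is at most

$$(K+1)(2\Lambda+1)(K+1+\log_2\Lambda)\le2^e$$

for some polynomial $e$. By Chebyshev's estimates there are $\Omega(2^{2e}/e)$ primes of exactly $2e$ bits, and they all exceed $2\Lambda$. A random one, found by rejection sampling and primality testing, is good with probability $1-o(1)$. □

**Proposition 7.4.** *For arbitrary reward expressions, verification is $\mathrm{PP}^{\mathrm{PP}}$-hard and belongs to $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$.*

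*Proof.* Hardness is in Proposition 7.1. By Lemma 4.1, the term of a run $h$ in (1) is

$$\frac{\mu(h,\top)\,\mathrm{num}(h,R)}{D^{|h|+1}\,\mathrm{den}(h,R)}.$$

With a PP oracle, we can recognize runs and compute both integers in polynomial time. Encode the histories of length at most $H$ by strings of one length. Reserve one further string for the term $-\theta$, and give the term $0/1$ to every other string that does not encode a run. Then apply Lemma 7.3 with a PP-complete $L$. □

Verification thus lies in the third level of the counting hierarchy, and it is not PSPACE-hard unless PSPACE collapses to that level.

**Finding a Small Program** The *bounded synthesis problem* asks whether some PKBP of size at most $k$ has value at least $\theta$ at horizon $H$, with $k$ and $H$ in unary. A reduction can no longer dictate which tests the program performs, so the POMDP has to check the counts itself.

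**Proposition 7.5.** *For state-based rewards, bounded synthesis is $\mathrm{NP}^{\mathrm{PP}^{\mathrm{PP}}}$-complete. Hardness holds for plain POMDPs, with or without the* **while** *construct.*

*Proof.* For membership, guess the program and apply Proposition 7.1.

For hardness, take a circuit $C(v,w,y)$ over AND and NOT as in (C3), with $|w|=m\ge1$. Let $x=(x_1,\dots,x_n)$ consist of $y$ and one variable per gate. Let $F(v,w,x)$ be the product of the output variable and of one factor per gate. The factor is $1-(g-g'g'')^2$ for a gate $g=g'\wedge g''$, and $1-(g+g'-1)^2$ for a gate $g=\neg g'$. For Boolean $v,w$, the sum $\sum_xF(v,w,x)$ counts the $y$ with $C(v,w,y)=1$. Let $\ell$ be the number of leaves of $F$, and take the least $\kappa$ with $n\ell/2^\kappa\le2^{-m-1}$.

In the game, the agent writes $v$, coins determine $w$, and the block of Lemma 4.3 follows. The agent wins iff it passes and its claim exceeds $2^{|y|-1}$. Apply Lemma 4.2 to the majority strategy that writes zeros for $v$ and then follows Lemma 4.3 for whatever $v,w$ appear in the transcript. Put $\theta=1/2+2^{-m}$, and let $k$ bound the sizes of the while-free programs

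$$\pi_v=[a_{v_1};\dots;a_{v_{|v|}};\pi^\star_{H-|v|}].$$

Item 1 of Lemma 4.2 applies after every feasible history. So $\pi_v$ writes $v$, claims the true count and passes. Its value is the fraction of $w$ for which $(v,w)$ is good. On a positive instance, this is at least $\theta$ for some $v$.

On a negative instance, whichever $v$ a strategy writes, at most half of the $w$ make $(v,w)$ good. For every other $w$, winning requires passing after a false claim. By Lemmas 4.2 and 4.3, every policy has value at most $1/2+2^{-m-1}<\theta$. □

## 8 Conclusion

At polynomial horizons, PKBPs are superpolynomially more succinct than reactive policies exactly when PP lacks polynomial-size circuits. In that case a single threshold test already achieves certain success on problems where small reactive policies, for infinitely many sizes, almost always fail. The same link with counting gives completeness results for execution and, with unary horizons and state-based rewards, for verification and bounded synthesis.

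For nonlinear rewards, our classification of verification is tight only up to randomized Turing reductions, and we do not know whether the problem belongs to $\mathrm{PP}^{\mathrm{PP}}$. Our characterization of succinctness also leaves aside programs whose loops run for superpolynomially many steps.

## References

[Adleman, 1978] L. Adleman. Two theorems on random polynomial time. In *FOCS*, pages 75–83, 1978.

[Belle and Levesque, 2015] V. Belle and H. Levesque. ALLEGRO: Belief-based programming in stochastic dynamical domains. In *IJCAI*, 2015.

[Choi *et al.*, 2012] A. Choi, Y. Xue, and A. Darwiche. Same-decision probability: A confidence measure for threshold-based decisions. *Int. J. Approximate Reasoning*, 53(9):1415–1428, 2012.

[Choi *et al.*, 2017] Y. Choi, A. Darwiche, and G. Van den Broeck. Optimal feature selection for decision robustness in Bayesian networks. In *IJCAI*, pages 1554–1560, 2017.

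[de Campos *et al.*, 2017] C. de Campos, G. Stamoulis, and D. Weyland. A structured view on weighted counting with relations to counting, quantum computation and applications. arXiv:1701.06386, 2017.

[Fagin *et al.*, 1995] R. Fagin, J. Halpern, Y. Moses, and M. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[Fenner *et al.*, 1994] S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *JCSS*, 48(1):116–148, 1994.

[Fortnow and Reingold, 1996] L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124(1):1–6, 1996.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Gürtler and Kaminski, 2025] T. Gürtler and B. Kaminski. Programming and reasoning in partially observable probabilistic environments. arXiv:2506.13491, 2025.

[Karp and Lipton, 1980] R. Karp and R. Lipton. Some connections between nonuniform and uniform complexity classes. In *STOC*, pages 302–309, 1980.

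[Lang and Zanuttini, 2012] J. Lang and B. Zanuttini. Knowledge-based programs as plans – the complexity of plan verification. In *ECAI*, pages 504–509, 2012.

[Lang and Zanuttini, 2013] J. Lang and B. Zanuttini. Knowledge-based programs as plans: Succinctness and the complexity of plan existence. In *TARK*, 2013.

[Lang and Zanuttini, 2015] J. Lang and B. Zanuttini. Probabilistic knowledge-based programs. In *IJCAI*, pages 1594–1600, 2015.

[Liberatore, 2004] P. Liberatore. On polynomial sized MDP succinct policies. *JAIR*, 21:551–577, 2004.

[Lipton, 1991] R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, pages 191–202. AMS, 1991.

[Littman *et al.*, 1998] M. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR*, 9:1–36, 1998.

[Liu and Lakemeyer, 2022] D. Liu and G. Lakemeyer. On the verification of belief programs. arXiv:2204.12562, 2022.

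[Lund *et al.*, 1992] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4):859–868, 1992.

[Meiburg, 2026] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[Papadimitriou, 1985] C. Papadimitriou. Games against nature. *JCSS*, 31(2):288–301, 1985.

[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Ryser, 1963] H. Ryser. *Combinatorial Mathematics*. Mathematical Association of America, 1963.

[Toda, 1991] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Computing*, 20(5):865–877, 1991.

[Torán, 1991] J. Torán. Complexity classes defined by counting quantifiers. *J. ACM*, 38(3):753–774, 1991.

[Valiant, 1979] L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201, 1979.

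[Wagner, 1986] K. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica*, 23(3):325–356, 1986.

[Zanuttini *et al.*, 2020] B. Zanuttini, J. Lang, A. Saffidine, and F. Schwarzentruber. Knowledge-based programs as succinct policies for partially observable domains. *AIJ*, 288:103365, 2020.
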